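# Total Jensen metrics: A universal slope bound, a cube law and clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which convex generators $F$ give a total Jensen divergence that obeys a triangle inequality. In every dimension $d\ge2$, if the divergence is a squared metric then $\|\nabla F\|<g_*\approx10.5199$ everywhere, where $g_*$ is an explicit algebraic number that cannot be lowered. A triangle inequality relaxed by a factor $U$ forces $\|\nabla F\|\le8U^3$, with optimal exponent and constant. No multivariate Legendre generator admits any finite $U$. In dimension one there is no slope bound, and we characterize the relaxed inequality by the curvature of the graph. Finally, we show that planar total Jensen–Shannon clustering is NP-hard to approximate within any polynomial factor, whereas well-conditioned generators of any slope admit a constant-factor approximation with $(2+\varepsilon)k$ centers.

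## I. Introduction: Triangle inequalities for divergences read off a convex graph

A divergence need not satisfy the triangle inequality, yet most guarantees for clustering and proximity search rely on some form of it. For the usual Jensen divergences, taking a square root is enough. We study what becomes of this property for the *total Jensen divergences* of Nielsen and Nock [1], which measure the gap between a convex graph and its chord orthogonally instead of vertically.

### A. Jensen and total Jensen divergences

A *generator* is a strictly convex differentiable (hence $C^1$) function $F$ on an open convex set $\mathcal X\subseteq\mathbb R^d$. Fix $0<\alpha<1$. The skew Jensen divergence is

$$J_\alpha(p:q)=\frac{\alpha F(p)+(1-\alpha)F(q)-F(\alpha p+(1-\alpha)q)}{\alpha(1-\alpha)}.$$

When $F$ is $C^2$, the error formula for linear interpolation gives a point $\xi\in[p,q]$ with

$$J_\alpha(p:q)=\tfrac12(p-q)^\top\nabla^2F(\xi)(p-q).\tag{1}$$

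Let $E(p,q)=\sqrt{\|p-q\|^2+(F(p)-F(q))^2}$ be the length of the chord. The total Jensen divergence is

$$\mathrm{tJ}_\alpha(p:q)=\rho_J(p,q)\,J_\alpha(p:q),\qquad \rho_J(p,q)=\frac{\|p-q\|}{E(p,q)},$$

with $\mathrm{tJ}_\alpha(p:p)=0$. Its values do not change when $F$ is restricted to an affine subspace.

### B. Triangle inequalities: Earlier work and a question

Consider the *relaxed triangle inequality*

$$\mathrm{tJ}_\alpha(p:r)\le U\big(\mathrm{tJ}_\alpha(p:q)+\mathrm{tJ}_\alpha(q:r)\big)\qquad\text{for all }p,q,r\in\mathcal X,\tag{2}$$

where necessarily $U\ge1$. It holds with $U=2$ if $\sqrt{\mathrm{tJ}_\alpha}$ is a metric, and with some $U$ if any positive power of $\mathrm{tJ}_\alpha$ is a metric.

Ordinary Jensen divergences are well studied in this respect. The Jensen–Shannon divergence is a squared metric [2], and even a squared Hilbert distance [3]. Chen, Chen and Rao [4] characterized the univariate generators for which $\sqrt{J_{1/2}}$ is a metric. Hilbert embeddings are treated in [5], and operator generators in [6].

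For total Jensen divergences, Nielsen and Nock exhibit one triple on which the square root of the total Jensen–Shannon divergence violates the triangle inequality [1, Lemma 2]. They also derive a $k$-means++ guarantee from (2), which they obtain by assuming that $F$ is Lipschitz with a well-conditioned Hessian. The seeding was extended in [7]. We know of no necessary condition on a general generator. So we ask:

> *Is the failure for the Shannon generator an accident? Which generators keep a triangle inequality once the gap is measured orthogonally?*

The answer involves a quantity that ordinary Jensen divergences ignore. Adding a linear function to $F$ leaves $J_\alpha$ unchanged, but for $d\ge2$ the slope of $F$ at a single point can rule out (2), whatever the higher derivatives are.

### C. Outline of the paper

Section II reduces triangle inequalities to a tangent form, from which it derives the cube law (Theorem 1) and the critical slope (Theorem 2). It then treats dimension one (Theorem 3). Section III gives a hardness result and an algorithm for clustering with steep generators, and Section IV lists two remaining problems. The longer proofs are in the appendices.

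## II. Triangle inequalities and the slope of the generator

### A. The tangent form

Let $d\ge2$. Fix $x_0\in\mathcal X$ and put $g=\nabla F(x_0)$ and $L=\sqrt{1+\|g\|^2}$. Write vectors as $v=(x,y)\in\mathbb R^{d-1}\times\mathbb R$, in orthonormal coordinates where $g=(0,\|g\|)$. As $p,q\to x_0$ we have $\rho_J(p,q)-\rho_g(q-p)\to0$, where

$$\rho_g(v)=\frac{\|v\|}{\sqrt{\|v\|^2+\langle g,v\rangle^2}}=\sqrt{\frac{\|x\|^2+y^2}{\|x\|^2+L^2y^2}}.$$

**Remark 1.** This limit depends on the direction: it is $1/L$ along the gradient and $1$ across it. The identification of the limit with the total Bregman factor $1/L$ in [1, Lemma 3] is therefore specific to $d=1$. The one-sided conformal factors of [8] have no such dependence.

Restrict $F$ to a plane through $x_0$ parallel to $g$, so that $x$ is a scalar. Suppose that a linear inequality $\sum_{i,j}c_{ij}\,\mathrm{tJ}_\alpha(p_i:p_j)\ge0$, such as (2), holds for all tuples of points. We pass to the limit in it without assuming second derivatives.

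Let $\varphi_\delta$ be a smooth probability density supported in the ball of radius $\delta$. The convolution $F_\delta=F*\varphi_\delta$ is smooth and strictly convex near $x_0$. It thus has a nonzero Hessian $H_\delta$ at some point $x_\delta$ within $\delta$ of $x_0$. Given vectors $v_i$, apply the inequality to $p_i=x_\delta-z+tv_i$ and integrate against $\varphi_\delta(z)\,dz$. Put $v_{ij}=v_j-v_i$.

- For small $t$, each factor $\rho_J(p_i,p_j)$ with $v_{ij}\neq0$ is within $\eta_\delta$ of $\rho_g(v_{ij})$, where $\eta_\delta\to0$ as $\delta\to0$.
- The integral of $J_\alpha(p_i:p_j)$ is a Jensen divergence of $F_\delta$, equal to $\frac{t^2}2v_{ij}^\top H_\delta v_{ij}+o(t^2)$.

Divide by $\frac{t^2}{2}\operatorname{tr}H_\delta$ and let $t\to0$. Then let $\delta\to0$ along a sequence on which $H_\delta/\operatorname{tr}H_\delta$ converges to some $H\succeq0$. The inequality passes to the function $\rho_g(v)\,v^\top Hv$. Averaging with its mirror image under $x\mapsto-x$ removes the off-diagonal entry of $H$. This proves:

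**Lemma 1.** *There are $a,b\ge0$, not both zero, such that the tangent form*

$$T(x,y)=(ax^2+by^2)\,\rho_g(x,y),\qquad T(0)=0,$$

*has the following property. Every linear inequality satisfied by $\mathrm{tJ}_\alpha$ on all tuples of $\mathcal X$ is satisfied by $(p,q)\mapsto T(q-p)$ on all tuples of $\mathbb R^2$.*

**Corollary 1.** *For $d\ge2$, no total Jensen divergence is a squared Hilbert distance.*

*Proof.* In a Hilbert space, the squared diagonals of a quadrilateral sum to at most its squared sides. Lemma 1 gives $T(u+w)+T(u-w)\le2T(u)+2T(w)$. Substituting $u+w$ and $u-w$ gives the reverse inequality, so $T$ is a quadratic form. Then $(x^2+y^2)/(x^2+L^2y^2)$ is the square of a rational function, which forces $L=1$. But $\nabla F$ vanishes at one point at most. ∎

### B. Relaxed triangle inequalities: A cube law

Assume (2), so that $T(u+w)\le U(T(u)+T(w))$.

If $a=0$, then $T(x,1)\le U\,T(0,1)$, and $x\to\infty$ gives $L\le U$. If $b=0$, then $T(1,0)\le U\,T(1,y)$, and $y\to\infty$ again gives $L\le U$.

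Otherwise normalize $a=1$. Put $t=b^{-1/2}$, $\rho=\rho_g(1,t)$ and $\lambda=\sqrt{2L\rho}$, so that

$$T(1,t)=T(1,-t)=T(0,\lambda t)=2\rho.$$

Two triangles suffice. The splitting $(2,0)=(1,t)+(1,-t)$ gives $4\le4U\rho$. Since $\rho_g(1,(1+\lambda)t)\ge\rho/(1+\lambda)$, the splitting $(1,(1+\lambda)t)=(1,t)+(0,\lambda t)$ gives

$$(1+\lambda)\rho\le T(1,(1+\lambda)t)\le4U\rho.$$

Hence $\rho\ge1/U$ and $\lambda\le4U$, and so $L=\lambda^2/(2\rho)\le8U^3$.

**Theorem 1 (Cube law).** *Let $d\ge2$. If (2) holds, then*

$$\sqrt{1+\|\nabla F\|^2}\le8U^3\quad\text{on }\mathcal X.$$

*Conversely, as $U\to\infty$ there are quadratic generators on balls that satisfy (2) and have a gradient of norm $(8-o(1))U^3$.*

Appendix A proves the converse. For a Lipschitz generator, $\rho_J$ lies between two positive constants. We therefore get:

**Corollary 2.** *For $d\ge2$, $\mathrm{tJ}_\alpha$ satisfies a relaxed triangle inequality if and only if $J_\alpha$ satisfies one and $F$ is Lipschitz.*

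So the Lipschitz assumption of [1] is implied by the inequality it was introduced to prove.

### C. Metrics: The critical slope

Now let $U=2$ and $\gamma=\|g\|^2>0$. The degenerate cases gave $L\le2$, so we take $a=1$ and $b>0$. Since $T$ is homogeneous of degree two, the inequality $T(u+w)\le2T(u)+2T(w)$ says that $T$ is midpoint convex, hence convex. The gauge $N=\sqrt T$ of the set $\{T\le1\}$ is then a norm. As in Finsler geometry, this requires the convexity of

$$f(t)=N(1,t)=(1+bt^2)^{1/2}A^{1/4}B^{-1/4},\qquad A=1+t^2,\quad B=1+L^2t^2.$$

First, $f''(0)=b-\gamma/2$, so $b\ge\gamma/2$. Next put $\chi=bt^2/(1+bt^2)$ and $\delta=\frac12(1/A-1/B)$. Differentiation gives $tf'/f=\chi-\delta$ and

$$\Psi:=\frac{t^2f''}{f}=\chi(1-\chi-2\delta)+\delta^2+\delta\Big(3-\frac2A-\frac2B\Big).\tag{3}$$

Set $\epsilon=2/\gamma$ and $z=t^2/\epsilon$, so that $A=1+\epsilon z$, $B=A+2z$ and $\delta=z/(AB)$. At the smallest allowed value $b=\gamma/2$ we have $\chi=z/(1+z)$, and (3) becomes

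$$\Psi=\frac{z\,\big[A^2B^2+(1+z)(3+z)AB-(1+z)^2(4A+3z)\big]}{(1+z)^2A^2B^2}=\frac{z^2P_\epsilon(z)}{(1+z)^2A^2B^2},\tag{4}$$

where

$$P_\epsilon(z)=(3+6\epsilon)+(3+18\epsilon+9\epsilon^2)z+(-1+14\epsilon+16\epsilon^2+4\epsilon^3)z^2+\epsilon(1+\epsilon)^2(2+\epsilon)z^3.$$

Every coefficient increases strictly with $\epsilon\ge0$. The polynomial $P_0=3+3z-z^2$ takes negative values on $[0,\infty)$, while $P_{1/14}$ has positive coefficients. So there is a threshold $\epsilon_*\in(0,1/14)$ such that $P_\epsilon$ is positive on $[0,\infty)$ for $\epsilon>\epsilon_*$ and takes a negative value there for $\epsilon<\epsilon_*$.

At the threshold the cubic has a double root. Its discriminant is $3(1-\epsilon^2)^2$ times

$$7-388\epsilon+26\epsilon^2+584\epsilon^3+71\epsilon^4-244\epsilon^5-80\epsilon^6.\tag{5}$$

This sextic decreases on $[0,1/14]$, so $\epsilon_*\approx0.018072$ is its smallest positive root. Define the *critical slope*

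$$g_*=\sqrt{2/\epsilon_*}\approx10.5199.$$

Suppose that $\|g\|>g_*$. Then $P_\epsilon(z)<0$ for some $z>0$, and $z>1$ because $P_\epsilon\ge P_0$. At this $z$, every $b\ge\gamma/2$ has $\chi>1/2$, so $\partial\Psi/\partial\chi=1-2\chi-2\delta<0$. Increasing $b$ from $\gamma/2$ therefore keeps $\Psi$ negative, and no $b$ makes $f$ convex.

Thus $\|\nabla F\|\le g_*$ on $\mathcal X$. Equality is impossible, because $\langle\nabla F(x_0+sg),g\rangle$ increases strictly with $s$. This proves the first half of our main result.

**Theorem 2 (Critical slope).** *Let $d\ge2$.*

1. *If $\sqrt{\mathrm{tJ}_\alpha}$ satisfies the triangle inequality, or more generally if (2) holds with $U=2$, then $\|\nabla F\|<g_*$ on $\mathcal X$.*
2. *For every bounded $\mathcal X$, every $x_0\in\mathcal X$ and every vector $g$ with $\|g\|<g_*$, there is a quartic polynomial generator with $\nabla F(x_0)=g$ for which $\sqrt{\mathrm{tJ}_{1/2}}$ is a metric on $\mathcal X$.*

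Appendix B constructs these generators. Geometrically, the graph of a multivariate total Jensen metric is never inclined by more than $\arctan g_*\approx84.57^\circ$, and every smaller angle occurs.

### D. Univariate generators: Curvature replaces slope

There is no slope bound when $d=1$. Take $F(x)=x^2/2$ on $(1,\infty)$. Then

$$\sqrt{2\,\mathrm{tJ}_\alpha(p:q)}=|p-q|\,\psi\Big(\frac{p+q}2\Big),\qquad\psi(m)=(1+m^2)^{-1/4}.$$

For $p<q<r$, the midpoint of $[p,r]$ is the length-weighted mean of the midpoints of $[p,q]$ and $[q,r]$. Since $\psi$ is convex on $(1,\infty)$, the triangle inequality through $q$ holds. The other two hold because the distance grows with the interval, as $\psi'<0$ and $\psi+m\psi'>0$. So this is a metric with unbounded slope.

In general, parametrize the graph by arc length $s$. Let $\theta(s)\in(-\pi/2,\pi/2)$ be the tangent angle and $\mu=d\theta$ the curvature measure. For a compact arc $I$, let $\epsilon I$ be the concentric arc of $\epsilon$ times the length.

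**Theorem 3.** *For $d=1$, inequality (2) holds for some $U$ if and only if there is $\epsilon\in(0,1)$ such that*

$$\mu(\epsilon I)\le\tfrac12\,\mu(I)\quad\text{for every compact arc }I.\tag{6}$$

*Both properties fail if the graph has infinite length in both directions.*

Appendix C gives the proof. Condition (6) is known in harmonic analysis as *reverse doubling*.

For the Shannon and bit generators of Table I, the curvature is within constant factors of $1/(\sigma(1+\log^2\sigma))$, where $\sigma$ is the arc length to the nearest finite end. On the middle half of any arc, $\sigma$ varies by a factor of at most $3$. The curvature thus varies there by a bounded factor, and (6) holds.

Recall that a generator is *Legendre* if $\|\nabla F\|\to\infty$ at every boundary point of $\mathcal X$. This includes all generators on $\mathbb R^d$.

**Corollary 3.** *For $d\ge2$, no Legendre generator satisfies (2) for any $U$. In particular, no positive power of its total Jensen divergence is a metric.*

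*Proof.* If $\mathcal X$ has a boundary point, apply Theorem 1. Otherwise restrict $F$ to a line and apply Theorem 3. ∎

| Generator (summed over coordinates) | Domain | (2) for $d=1$ | (2) for $d\ge2$ |
|---|---|---|---|
| Shannon, $x\log x-x$ | $(0,\infty)^d$ | holds | fails |
| Bit, $x\log x+(1-x)\log(1-x)$ | $(0,1)^d$ | holds | fails |
| Burg, $-\log x$ | $(0,\infty)^d$ | fails | fails |
| Quadratic, $x^2/2$ | $\mathbb R^d$ | fails | fails |

*Table I. Existence of a finite $U$. In all four cases the ordinary divergence $J_{1/2}$ is a squared metric.*

**Remark 2.** The counterexample of [1] uses distributions on two outcomes. There a finite $U$ still exists, by the same estimate as for the bit generator. With three or more outcomes, Corollary 3 applied inside the simplex shows that none does.

## III. Clustering with steep generators

As in [1], given a finite set $S\subset\mathcal X$ we seek centers $C\subseteq S$ of small potential

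$$\Phi(C)=\sum_{p\in S}\min_{c\in C}\mathrm{tJ}_\alpha(p:c).$$

Let $\mathrm{OPT}_k$ be the minimum over $|C|\le k$. By Theorem 1, a guarantee derived from (2) must deteriorate with the slope. We now examine what other methods can achieve.

### A. Total Jensen–Shannon clustering: Inapproximability

Given a bipartite graph and an integer $k$, it is NP-complete to decide whether there are at most $k$ edges such that every edge shares an endpoint with one of them [9]. Label each side by $\{1,\dots,n\}$, with $n\ge2$. Fix an integer $\nu\ge1$, and put $K=n^{2\nu+6}$ and $t=2^{-K}$. Represent the edge $(i,j)$ by the point

$$(1+it^2,\ jt^3),$$

whose coordinates have polynomially many bits. On the convex hull of these points, the Shannon generator satisfies

$$|\partial_1F|\le nt^2,\qquad -3K\le\partial_2F\le-K,\qquad\partial_1^2F\le1,\qquad\frac1{nt^3}\le\partial_2^2F\le\frac1{t^3}.$$

Apply (1) to two distinct edges.

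- If they share $j$, then $\mathrm{tJ}_\alpha\le J_\alpha\le n^2t^4/2\le n^2t^3/(2K)$.
- If they share $i$, then $J_\alpha\le n^2t^3/2$ and $\rho_J\le1/K$, so again $\mathrm{tJ}_\alpha\le n^2t^3/(2K)$.
- If they are disjoint, then $J_\alpha\ge t^3/(2n)$. Also $|F(p)-F(q)|\le n^2t^4+3Knt^3\le t^2\le\|p-q\|$, so $\rho_J\ge1/\sqrt2$ and $\mathrm{tJ}_\alpha\ge t^3/(3n)$.

A dominating set of edges thus has potential at most $n^4t^3/(2K)$, and any other set has potential at least $t^3/(3n)$. The ratio of these bounds is $\frac23n^{2\nu+1}>|S|^\nu$.

**Theorem 4.** *For every fixed $\nu$, it is NP-hard to find $k$ centers of potential at most $|S|^\nu\,\mathrm{OPT}_k$ for the total Jensen–Shannon divergence on $(0,\infty)^2$.*

By contrast, the ordinary Jensen–Shannon divergence is a squared metric, so $k$-means++ [10] approximates its optimum within $O(\log k)$ in expectation.

### B. Well-conditioned generators: Opening centers in pairs

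Keep only the conditioning assumption of [1], in the form $\lambda I\preceq\nabla^2F\preceq\kappa\lambda I$ on the convex hull of $S$, with $\lambda>0$. By (1),

$$\tfrac\lambda2D\le\mathrm{tJ}_\alpha\le\tfrac{\kappa\lambda}2D,\qquad D(p,q)=\frac{\|p-q\|^3}{E(p,q)},$$

where $D(p,p)=0$. Although (2) may fail, a substitute holds for *pairs* of centers. Let $B(p,r)=\{c\in S:D(p,c)\le r\}$.

**Lemma 2.** *Let $p\in S$, and let $p^*$ maximize $E(p,\cdot)$ over $B(p,r)$. If $r'\ge r$ and $B(q,r')$ meets $B(p,r)$, then*

$$\min\{D(q,p),\,D(q,p^*)\}\le64\,r'.$$

*Proof.* Let $c$ lie in both balls, and let $R=\max\{E(q,p),E(q,p^*)\}$. We may assume $R>0$. Since $E$ is a metric, $E(p,c)\le E(p,p^*)\le2R$ and $E(q,c)\le3R$. Hence

$$\|q-c\|^3\le3r'R,\qquad\|c-p\|^3\le2r'R,\qquad\|p-p^*\|^3\le2r'R.$$

As $3^{1/3}+2\cdot2^{1/3}<4$, both $\|q-p\|^3$ and $\|q-p^*\|^3$ are at most $64r'R$. One of the two corresponding chords has length $R$. ∎

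We combine this lemma with the filtering method of Lin and Vitter [11]. Fix $\varepsilon>0$.

- First, solve the linear program that minimizes $\sum_pD_p$, where $D_p=\sum_cx_{pc}D(p,c)$, subject to $\sum_cx_{pc}=1$, $0\le x_{pc}\le y_c$ and $\sum_cy_c\le k$. Its value is at most $2\,\mathrm{OPT}_k/\lambda$.
- Second, put $r_p=(1+1/\varepsilon)D_p$ and scan the points by nondecreasing $r_p$. Select $p$ if $B(p,r_p)$ misses the balls of all points selected earlier, and then open both $p$ and $p^*$.

By Markov's inequality, each ball has $y$-mass at least $1/(1+\varepsilon)$. So at most $(1+\varepsilon)k$ points are selected. By Lemma 2, every point $q$ has an open center at $D$-cost at most $64r_q$. Summing over $q$ gives:

**Theorem 5.** *Given the pairwise distances and chord lengths, one can find in polynomial time at most $2(1+\varepsilon)k$ centers of potential at most $64\kappa(1+1/\varepsilon)\,\mathrm{OPT}_k$. The bound is independent of the dimension and of the slope of $F$.*

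## IV. Conclusion

The failure of the triangle inequality for the total Jensen–Shannon divergence reflects a general obstruction. From dimension two on, total Jensen metrics exist exactly up to the slope $g_*$, and relaxed triangle inequalities up to a slope asymptotic to $8U^3$. In dimension one, the distribution of curvature decides the relaxed inequality. For clustering, the Lipschitz assumption can be removed for well-conditioned generators by opening centers in pairs.

Theorems 4 and 5 allow different numbers of centers, so they are not converses of each other. Two questions remain.

**Open problem 1.** Does the generator $\|x\|^2/2$ admit a constant-factor approximation with exactly $k$ centers?

**Open problem 2.** Does the Shannon generator admit a constant-factor approximation with $O(k)$ centers, uniformly in the dimension?

## Appendix A. Sharpness of the cube law

For small $\epsilon>0$, take $L=1/(8\epsilon^3)$, $Q(x,y)=\|x\|^2+y^2/(4\epsilon^4)$ and $T=Q\rho_g$ on $\mathbb R^d$. The generator $F(v)=\langle g,v\rangle+Q(v)$ has $J_\alpha(p:q)=Q(q-p)$. On a small enough ball, $\mathrm{tJ}_\alpha(p:q)$ is within a factor $1+\epsilon$ of $T(q-p)$. It therefore suffices to show that $T$ satisfies the relaxed inequality with $U=(1+o(1))/(4\epsilon)$.

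Substitute $x=\epsilon X$ and $y=2\epsilon^2Y$. Then $LT$ becomes

$$\widetilde T(X,Y)=\frac{(\epsilon^2\|X\|^2+Y^2)\sqrt{\|X\|^2+4\epsilon^2Y^2}}{2\epsilon Z},\qquad Z=\sqrt{16\epsilon^4\|X\|^2+Y^2}.$$

We have $L\rho_g\ge1$, $Z\ge|Y|$ and $\epsilon^2\|X\|^2+Y^2=\epsilon^2(1-16\epsilon^2)\|X\|^2+Z^2$. With the arithmetic–geometric mean inequality, these give

$$\widetilde T\ge\max\Big\{Y^2,\ \sqrt{1-16\epsilon^2}\,\|X\|^2,\ \frac{\|X\||Y|}{2\epsilon}\Big\}.\tag{7}$$

In the other direction,

$$4\epsilon\widetilde T\le2\Big(\frac{\epsilon^2\|X\|^2}{Z}+|Y|\Big)\sqrt{\|X\|^2+4\epsilon^2Y^2},\qquad\frac{\epsilon^2\|X\|^2}{Z}\le\frac{\|X\|}4.\tag{8}$$

Take any sequence $\epsilon\to0$ and vectors normalized by $\widetilde T(u_\epsilon)+\widetilde T(w_\epsilon)=1$. By (7) we may pass to a subsequence with limits $u,w$. Each limit lies in $\{X=0\}$ or in $\{Y=0\}$, and $\|u\|^2+\|w\|^2\le1$.

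Write $u+w=(X,Y)$ and apply (8) to $u_\epsilon+w_\epsilon$. If $Y=0$, the upper limit of $4\epsilon\widetilde T(u_\epsilon+w_\epsilon)$ is at most $\|X\|^2/2\le1$. If $Y\ne0$, it is at most $2\|X\||Y|\le2\|u\|\|w\|\le1$. ∎

## Appendix B. Metrics at every subcritical slope

Let $\|g\|<g_*$. Replacing $F$ by $\lambda F((\cdot-x_0)/\lambda)$ preserves gradients and multiplies $\mathrm{tJ}_\alpha$ by $\lambda$. It is thus enough to construct a metric on some ball around $0$.

**Step 1: A strongly convex tangent norm.** Let $Q(x,y)=\|x\|^2+by^2$ and $N=\sqrt{Q\rho_g}$. We choose $b$ so that $\nabla^2N(e)$ is positive definite on $e^\perp$ for every unit vector $e$. If $g=0$, take $b=1$.

Otherwise start from $b=\gamma/2$. For $x\ne0$ we have $N=\|x\|f(t)$ with $t=y/\|x\|$, so it suffices that $f''>0$ and $f-tf'>0$. The second condition always holds, since $tf'/f=\chi-\delta<1$. The first holds for $t\ne0$, by (4) and $\epsilon>\epsilon_*$. At $e=(0,\pm1)$ the Hessian in $x$ is

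$$N(e)\Big(\frac1b+\frac12-\frac1{2L^2}\Big)I\succ0.$$

So only the directions with $t=0$ are degenerate.

Fix $t_0>0$ such that $1-2\chi-2\delta>0$ whenever $|t|\le t_0$ and $b\le\gamma$, and increase $b$ slightly. By (3) and $f''(0)=b-\gamma/2$, this makes $f''>0$ on $|t|\le t_0$. Positivity persists in the remaining directions by compactness.

**Step 2: The generator.** Let $F(p)=\langle g,p\rangle+Q(p)+\beta\|p\|^4$, with $\beta>0$ to be chosen. Put $m=(p+q)/2$ and $v=q-p$. Direct expansion gives $\sqrt{\mathrm{tJ}_{1/2}(p:q)}=\phi(m,v,\|v\|^2)$, where

$$\begin{aligned}
\phi(m,v,\tau)^2&=\rho_G(v)\,\big(Q(v)+\beta W\big),\\
G&=g+\nabla Q(m)+\beta(4\|m\|^2+\tau)m,\\
W&=2\|m\|^2\|v\|^2+4\langle m,v\rangle^2+\tau\|v\|^2/4.
\end{aligned}$$

For small $(m,\tau)$ and $v\ne0$, the function $\phi$ is smooth and homogeneous of degree one in $v$, and $\phi(0,v,0)=N(v)$.

For a unit vector $e$, a vector $\xi\perp e$ and a real $\ell$, define

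$$H_e(\xi,\ell)=\phi_{vv}[\xi,\xi]+\ell\big(\phi_{mv}[e,\xi]-\phi_m[\xi]\big)+\ell^2\big(\tfrac14\phi_{mm}[e,e]-6\phi_\tau\big),$$

with all derivatives taken at $(0,e,0)$. The $\beta$-term of $G$ affects none of these derivatives. The term $\beta W$ changes only the coefficient of $\ell^2$, to which it adds

$$\frac{\beta N(e)}{2Q(e)}\Big(3-\frac32\Big)>0.$$

By Step 1 and compactness, we can fix $\beta$ so large that $H_e(\xi,\ell)\ge c_0(\|\xi\|^2+\ell^2)$ for all $e$, with $c_0>0$.

Now take distinct points $p,q,r$ in the ball of radius $\eta$. Write

$$u=q-p=s\ell e_1,\qquad w=r-q=t\ell e_2,\qquad\xi=e_2-e_1,$$

with unit vectors $e_1,e_2$, positive $s,t,\ell$, and $s+t=1$. Define

$$Z_1=\big(\tfrac{p+q}2,e_1,\|u\|^2\big),\quad Z_2=\big(\tfrac{q+r}2,e_2,\|w\|^2\big),\quad Z_3=\big(\tfrac{p+r}2,se_1+te_2,\|u+w\|^2\big).$$

The triangle inequality through $q$ states that $\Delta=\ell\big(s\phi(Z_1)+t\phi(Z_2)-\phi(Z_3)\big)$ is nonnegative.

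**Step 3: Nearly aligned triples.** For small $\xi$, let $e=(e_1+e_2)/\|e_1+e_2\|$, so that $\xi\perp e$. Then

$$Z_2-Z_1=\big(\tfrac\ell2e+O(\ell\|\xi\|),\ \xi,\ O(\ell^2)\big),\qquad Z_3-(sZ_1+tZ_2)=st\,\big(\tfrac\ell2\xi,\ 0,\ \ell^2(3-\|\xi\|^2)\big).$$

Taylor expansion around $sZ_1+tZ_2$ gives

$$\Delta=\frac{st\ell}2\Big(H_e(\xi,\ell)+o(\|\xi\|^2+\ell^2)\Big)$$

as $\eta,\|\xi\|\to0$, uniformly in $s$ and $e$. Hence there is $\xi_0>0$ such that $\Delta>0$ whenever $\|\xi\|\le\xi_0$ and $\eta$ is small.

**Step 4: The other triples.** Let $\|\xi\|\ge\xi_0$, and assume by symmetry that $\|u\|\le\|w\|$. Write $u+w=\|u\|(e_1+e_2)+(\|w\|-\|u\|)e_2$. Since the norm $N$ is strictly convex, compactness gives $c_1>0$ with

$$N(u)+N(w)-N(u+w)\ge\|u\|\big(N(e_1)+N(e_2)-N(e_1+e_2)\big)\ge c_1\|u\|.$$

The remainder $R(p,q)=\sqrt{\mathrm{tJ}_{1/2}(p:q)}-N(q-p)$ is continuous, vanishes on the diagonal, and has gradient $O(\eta)$ off it. Thus $|R(p,q)|$ and $|R(q,r)-R(p,r)|$ are both $O(\eta\|u\|)$. So $\Delta\ge(c_1-O(\eta))\|u\|>0$ for small $\eta$. ∎

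## Appendix C. The curvature criterion

For an arc $[a,c]$, let $h(a,c)$ be its largest distance from the line through its endpoints. The vertical gap between chord and graph is concave and vanishes at both ends. Its value at parameter $\alpha$ is therefore at least $\alpha(1-\alpha)$ times its maximum. Multiplying by $\rho_J$ gives

$$h\le\mathrm{tJ}_\alpha\le\frac h{\alpha(1-\alpha)},$$

so we may replace $\mathrm{tJ}_\alpha$ by $h$ in (2).

Let $\omega$ be the angle of the chord and $\theta_0=\theta(\frac{a+c}2)$. Then $\int_a^c\sin(\theta-\omega)\,ds=0$ and $2h=\int_a^c|\sin(\theta-\omega)|\,ds$. We compare $h$ with

$$M(a,c)=\int_a^c|\theta-\theta_0|\,ds=\int_a^c\operatorname{dist}(s,\{a,c\})\,d\mu(s).$$

The angle $\omega$ is the mean of $\theta$ for the weight $w=\sin(\theta-\omega)/(\theta-\omega)\in(0,1]$. Hence

$$2h=\int w|\theta-\omega|\le2\int w|\theta-\theta_0|\le2M.$$

**Step 1: Graphs of infinite length in both directions.** Since $\mu$ is finite, (6) fails for $I=[-R,R]$ as $R\to\infty$. For the same reason,

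$$h(a,0)+h(0,c)\le M(a,0)+M(0,c)=o(c-a)\qquad(a\to-\infty,\ c\to\infty).$$

Let $\theta_\pm$ be the limits of $\theta$. If $\theta_+-\theta_-<\pi$, take $a=-c$. Then

$$\liminf\frac{2h(-c,c)}c\ge\min_\omega\big(|\sin(\theta_--\omega)|+|\sin(\theta_+-\omega)|\big)>0.$$

Otherwise $\theta_\pm=\pm\pi/2$, and both branches rise to infinity. Take endpoints of equal height, so that $\omega=0$ and $2h(a,c)=(1-o(1))(c-a)$. In both cases (2) fails.

**Step 2: If one end is finite, then $M=O(h)$.** By reflection, let it be the left end. Let $Z$ be the part of the arc where $|\theta-\omega|>3\pi/4$. Off $Z$ we have $|\theta-\omega|\le4|\sin(\theta-\omega)|$. Since $\theta_0$ is a median of $\theta$,

$$M\le\int_a^c|\theta-\omega|\,ds\le8h+\pi|Z|.$$

Suppose $Z\ne\emptyset$. On $Z$, the angles $\theta$ and $\omega$ have opposite signs and both exceed $\pi/4$ in absolute value. Since $\omega$ is a value of $\theta$ on the arc, the arc contains the fixed arc $\{|\theta|\le\pi/4\}$. Thus

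$$2h\ge\min_\omega\int_{\{|\theta|\le\pi/4\}}|\sin(\theta-\omega)|\,ds>0.$$

Moreover, the descending part $\{\theta<0\}$ of the graph has a finite length $\ell_0$. If $\omega>0$, then $Z$ lies in that part. If $\omega<0$, the arc ends lower than it starts, so it climbs by at most $\ell_0$, and $|Z|\le\sqrt2\,\ell_0$. In either case $|Z|$ is bounded above and $h$ is bounded below, by constants depending only on $F$. Hence $M=O(h)$.

**Step 3: $M$ satisfies a relaxed triangle inequality if and only if (6) holds.** Since $M$ grows with the arc, only triples $a<b<c$ with $b$ as the intermediate point matter. Put $w_1(s)=\operatorname{dist}(s,\{a,c\})$ and $w_2(s)=\operatorname{dist}(s,\{a,b,c\})$. The inequality reads

$$\int_a^cw_1\,d\mu\le U\int_a^cw_2\,d\mu.\tag{9}$$

Assume (9), and let $b$ be the midpoint of $I=[a,c]$. For $\epsilon=1/(2U+2)$ we get

$$(1-\epsilon)\mu(\epsilon I)\le U\big(\epsilon\,\mu(\epsilon I)+\tfrac12\mu(I\setminus\epsilon I)\big),$$

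that is, $\mu(\epsilon I)\le\frac U{U+1}\mu(I)$. Iterating gives (6) with a power of $\epsilon$.

Conversely, assume (6). Put $r=w_1(b)$ and $I=[b-r/2,b+r/2]$. On $I$ we have $r/2\le w_1\le3r/2$, and (6) gives $\mu(\epsilon I)\le\mu(I\setminus\epsilon I)$. Therefore

$$\int_{\epsilon I}w_1\,d\mu\le3\int_{I\setminus\epsilon I}w_1\,d\mu.$$

Off $\epsilon I$ we have $w_1\le r+|s-b|\le(1+2/\epsilon)|s-b|$, and so $w_1\le(1+2/\epsilon)w_2$. This gives (9) with $U=4(1+2/\epsilon)$. ∎
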